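# Barriers to Belief Optimization: Binary Networks Where Loopy Belief Propagation Succeeds and Descent Is Trapped

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct binary networks on which parallel belief propagation, started from uniform messages with any fixed amount of damping, converges to nearly exact marginals. On the same networks, no continuous path from uniform beliefs can reach that solution without raising the Bethe free energy. This limits belief optimization with small steps, and also double-loop descent algorithms. Our first example is a large periodic cubic lattice with strong equal weights, one of which has its sign reversed. The second is a class of high-degree expanders with bounded weights $W$, in which weights and biases lean towards a hidden pattern. For this class we find two exact thresholds in the large-degree limit. A barrier of extensive height appears when $\mathbf E\,e^{-W/2}$ exceeds 1. The solution of belief propagation remains the global minimum until $\mathbf E\ln\frac12(1+e^{-W/2})$ reaches 0. Between the thresholds, belief propagation minimizes the Bethe free energy globally, while the gradient flow of belief optimization needs exponentially many uniformly random restarts.

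## 1 INTRODUCTION

Loopy belief propagation (BP) estimates the marginals of a graphical model by applying the update rules of (Pearl, 1988) to a graph with cycles. Its fixed points are stationary points of the Bethe free energy (Yedidia et al., 2000), but it need not reach one. Belief optimization (BO) removes this defect for binary networks by descending on the free energy itself (Welling and Teh, 2001). The double-loop algorithms of (Yuille, 2002) and (Teh and Welling, 2002) rest on the same principle.

Existing theory suggests that descent costs nothing but time. Stable fixed points of damped BP are local minima, whereas some local minima repel BP (Heskes, 2003), (Mooij and Kappen, 2005), (Watanabe and Fukumizu, 2009). BP can even fail to converge when its fixed point is unique and accurate (Knoll et al., 2018). In favour of BP, a suitable initialization leads it to the global minimum on ferromagnetic networks (Koehler, 2019), but that result does not say that descent would do worse.

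Welling and Teh (2001) left two questions open. BP violates the marginalization constraints until it converges, and they asked whether direct minimization can do without this freedom when units are deterministically related. They also asked whether the poor results at large weights arise because the global minimum is hard to find, or because it is inaccurate.

We answer the first question negatively for nearly deterministic pairwise relations, and for every method that descends continuously from uniform beliefs. One reversed weight on a large cubic lattice is enough to trap such methods, while BP finds the right answer (section 3). We then settle the second question on expanders of large degree (section 4). Both explanations occur, on consecutive ranges of the weight scale, and BP is accurate on both.

The closest earlier work is (Dall'Amico et al., 2021). It argues that on random graphs the smallest eigenvalue of the Bethe Hessian at uniform beliefs vanishes at the Nishimori temperature. Our first threshold agrees with that temperature whenever the latter is defined, so its location in that case is due to them. Our contribution concerns what the Hessian does not show: the other stationary points, the height of the barrier, and the fact that BP crosses it.

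## 2 DESCENT ON THE BETHE FREE ENERGY

We use $n$ units $s_i=\pm1$ with distribution
$$p(s)\propto\exp\Big(\sum_{(ij)}J_{ij}s_is_j+\sum_ib_is_i\Big).$$
In the $\{0,1\}$ notation of (Welling and Teh, 2001), $J_{ij}=W_{ij}/4$, and a belief $q_i$ has mean $m_i=2q_i-1$. As in BO, we minimize over the pairwise tables first. Up to a constant this leaves
$$F(m)=\sum_{(ij)}g(J_{ij};m_i,m_j)+\sum_i\big[I(m_i)-b_im_i\big],\tag{1}$$
$$g(J;m,m')=\min_P\big[\mathrm{MI}(P)-J\,\mathbf E_P\,ss'\big].$$
Here $P$ ranges over tables with means $m,m'$, MI is the mutual information, and $I(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)\le m^2$. The function $g$ is unchanged if $m,m'$ are exchanged or both negated. From the definition,
$$g(J;0,0)=-\ln\cosh J,\qquad g(J;m,m')\le-Jmm',\tag{2}$$
with equality in the second formula when $|m'|=1$.

A **descent path** is a continuous path in $[-1,1]^n$ on which $F$ never exceeds its initial value. BO follows a descent path if it is run as a gradient flow, or with steps short enough that $F$ decreases along each of them.

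Now consider a method that starts with optimal pairwise tables and repeatedly minimizes a convex upper bound on the free energy. Suppose the bound is tight at the current point and is minimized over a convex set containing that point. The bound cannot increase along the segment between two iterates, so this method also follows a descent path. This covers (Yuille, 2002) and (Teh and Welling, 2002) with exact inner loops.

By **BP** we mean the following parallel iteration, with a fixed step $\eta\in(0,1]$, started from $\mu=0$:
$$\mu_{i\to j}\leftarrow(1-\eta)\mu_{i\to j}+\eta f_{J_{ij}}(x_{i\to j}),\qquad x_{i\to j}=b_i+\sum_{k\in N(i)\setminus j}\mu_{k\to i},\tag{3}$$
$$f_J(x)=\operatorname{atanh}(\tanh J\tanh x)=\tfrac12\ln\frac{\cosh(x+J)}{\cosh(x-J)}.$$
Its beliefs are $m_i=\tanh y_i$, where $y_i=b_i+\sum_{k\in N(i)}\mu_{k\to i}$. The function $f_J$ is odd, and
$$|f_J(x)|\le|J|,\qquad|f_J'(x)|\le e^{2(|J|-x)}.\tag{4}$$
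For $J>0$ it is increasing, and on $x\ge0$ it is concave and at least $\min(x,J)-1$.

We will need the analytic solution of (Welling and Teh, 2001) in message form; see also (Ricci-Tersenghi, 2012).

**Lemma 1** *The functions $g$ and $u=-\partial g/\partial m$ are smooth on $\mathbb R\times[-1,1]^2$, and:*

1. *$|u|\le|J|$ and $u(J;m,\pm1)=\pm J$.*
2. *$\partial u/\partial m<0$ whenever $J\ne0$ and $|m'|<1$.*
3. *At $m=m'=0$ we have $\partial u/\partial m=-\sinh^2J$ and $\partial u/\partial m'=\sinh J\cosh J$.*
4. *At $m=m'=\tanh y$ we have $2u=y-\operatorname{asinh}(e^{-2J}\sinh y)$.*

*Proof.* In the interior the optimal table is $P\propto e^{Jss'+xs+x's'}$, with $\operatorname{atanh}m=x+f_J(x')$ and $\operatorname{atanh}m'=x'+f_J(x)$. Also $\partial g/\partial m=x-\operatorname{atanh}m$, so $u=f_J(x')$ and $|u|\le|J|$. Put $c=\tanh J$ and $t=\tanh u$. Eliminating $x,x'$ gives
$$(cm'-m)t^2+(1-c^2)t-c(m'-cm)=0.\tag{5}$$
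The discriminant is
$$\Delta=(1-c^2)^2-4c(1+c^2)mm'+4c^2(m^2+m'^2)\ge(1-|c|)^4>0.$$
Continuity from $J=0$ selects the root $t=2c(m'-cm)/(1-c^2+\sqrt\Delta)$, which is smooth up to the boundary.

For $J\neq0$, substitution in (5) shows that $t=\pm c$ exactly when $m'=\pm1$. Differentiating (5) gives $\partial t/\partial m=-(c^2-t^2)/\sqrt\Delta$ and $\partial t/\partial m'=c(1-t^2)/\sqrt\Delta$. This proves the first three claims. For $m=m'$, equation (5) reads $(1+c)t=m(c+t^2)$, which rearranges to $\sinh(y-2u)=e^{-2J}\sinh y$. ∎

The stationary points of $F$ solve
$$\operatorname{atanh}m_i=b_i+\sum_{j\in N(i)}u(J_{ij};m_i,m_j).\tag{6}$$
Since $u$ is bounded, $-\nabla F$ points inwards near every face of the cube. Hence all local minima are interior, and a gradient flow started in the interior stays in a compact part of it.

## 3 ONE REVERSED WEIGHT ON THE CUBIC LATTICE

Take the $L\times L\times L$ lattice with periodic boundaries, so that $n=L^3$. Choose any $J$ with $2\ln n\le J\le n/2$. Give one edge the weight $-J$ and all others the weight $J$. Give every unit the bias $b=J/(100n)$.

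**Theorem 1** *For all sufficiently large $L$:*

*(a) All units equal $+1$ with probability at least $1-e^{-J/50}-1/n$.*

*(b) For every $\eta\in(0,1]$, BP converges. Its limit has $m_i\ge\tanh J$ for all $i$, and $F(m)\le F(0)-n/3$.*

*(c) On every descent path that starts at $m=0$, or at the initial beliefs $m_i=\tanh b$ of BP, we have $\max_i|m_i|<J/(10n)\le1/20$ and $F(m)\ge F(0)-3/n$.*

Thus the true marginals and those of BP tend to 1, while descent cannot raise any $q_i$ above $0.525$.

*Proof of (a).* We measure probabilities relative to the state in which all units are $+1$. The opposite state has relative probability $e^{-J/50}$. Any other state cuts $k\ge6$ edges, and has relative probability at most $e^{-2J(k-2)}\le n^{-8k/3}$. At most $2(3n)^k$ states cut $k$ edges, so their total is below $1/n$. ∎

*Proof of (c).* Let $P_{ij}$ be the optimal tables at $m$, and let $P^0_{ij}\propto e^{J_{ij}ss'}$ be those at $0$. Every unit has six neighbours, so (1) can be written as
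$$F(m)-F(0)=\sum_{(ij)}\mathrm{KL}(P_{ij}\|P^0_{ij})-5\sum_iI(m_i)-b\sum_im_i.$$
Let $\sigma_{ij}$ be the sign of $J_{ij}$, and let $v_{ij}$ be the probability under $P_{ij}$ that $ss'\ne\sigma_{ij}$. Under $P^0_{ij}$ this event has probability at most $e^{-2J}$. Apply the inequality $\mathrm{KL}(P\|P^0)\ge\mathbf E_PX-\ln\mathbf E_{P^0}e^X$ with $X$ equal to $J$ times its indicator. This gives $\mathrm{KL}(P_{ij}\|P^0_{ij})\ge Jv_{ij}-e^{-J}$.

Put $r=\max_i|m_i|$. The lattice is 2-connected, so some cycle contains both the reversed edge and a unit attaining $r$. Summing $|m_i-\sigma_{ij}m_j|\le2v_{ij}$ around this cycle gives $\sum v_{ij}\ge r$. Therefore
$$F(m)-F(0)\ge0.99Jr-5nr^2-3/n.\tag{7}$$
The right side is at least $-3/n$ for $r\le J/(10n)$. It exceeds $J^2/(25n)$ at $r=J/(10n)$.

It remains to check that both starting points lie below this level. Move all $m_i$ together from $0$ to $\tanh b$. The single-unit terms of (1) decrease, and by Lemma 1(4) so do the terms of the positive edges. The reversed edge adds at most $2Jb=J^2/(50n)$. ∎

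Part (b) is proved in appendix A. The idea is that a non-backtracking walk in three dimensions crosses a given edge with probability less than $1/3$. The reversed weight therefore cannot stop the growth of the messages.

## 4 EXACT THRESHOLDS ON EXPANDERS

The weights in section 3 grow with $n$. We now show that bounded weights suffice, and determine how large they must be.

Fix a distribution $\nu$ on $[-M,M]$, and write $\mathbf E$ for the expectation over $J\sim\nu$. We assume that
$$\mathbf EJ>0,\qquad\nu(J>t)\ge\nu(J<-t)\quad\text{for all }t\ge0.\tag{8}$$
Also fix $\beta>0$ and $\gamma\in(0,\frac12]$. Every bias is $\pm\beta$, and at least a fraction $\frac12+\gamma$ of the biases are positive. Their positions are arbitrary.

The favoured pattern is thus $(1,\dots,1)$. Any other pattern $\zeta$ can be hidden by the substitution $J_{ij}\to\zeta_i\zeta_jJ_{ij}$, $b_i\to\zeta_ib_i$, which only relabels the states.

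We call a $d$-regular network with weights in $[-M,M]$ **$\varepsilon$-mixing** if the following holds for every function $\varphi$ with $|\varphi|\le1$ and Lipschitz constant at most 1. The matrix $A^\varphi$, with entries $\varphi(J_{ij})$ on the edges and zero elsewhere, satisfies
$$\Big\|A^\varphi-\frac{d\,\mathbf E\varphi}{n}\mathbf 1\mathbf 1^T\Big\|_2\le\varepsilon d,\qquad\Big|\sum_jA^\varphi_{ij}-d\,\mathbf E\varphi\Big|\le\varepsilon d\quad\text{for all }i.\tag{9}$$
Taking $\varphi=1$ shows that $n>d\ge1/\varepsilon$, because an adjacency matrix has an eigenvalue at most $-1$.

A large fully connected network with independent weights from $\nu$ is $\varepsilon$-mixing with high probability. This follows from Hoeffding's inequality and the $O(\sqrt n)$ norm bound for centred random matrices with bounded entries, applied to a finite net of functions $\varphi$.

There are also sparse examples. Approximate $\nu$ by $k$ equally likely quantiles, and place each on its own random $r$-regular graph. The eigenvalue bound of (Friedman, 2008) gives $\varepsilon=O(1/k+1/\sqrt r)$ with high probability. The union has no cycles below any prescribed length with probability bounded away from zero, by the Poisson law for short cycles (Wormald, 1999). So $d$ may stay fixed while $n$ and the girth grow.

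Below, $\langle\cdot\rangle$ is the average over units and $\hat F=2F/(nd)$ is the free energy per edge. The symbol $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$ with $\nu,\beta,\gamma$ fixed, uniformly over the networks just described.

**Theorem 2** *For small enough $\varepsilon$, $F$ has strict local minima $m^+$ and $m^-$ with $\max_i|m_i^\pm\mp1|=o(1)$. For every $\eta\in(0,1]$, BP converges to $m^+$. The true means satisfy $\langle|m_i^{\rm true}-m_i^+|\rangle=o(1)$.*

The proof is in appendices B and C. Notice that the theorem applies at every fixed scale of the weights.

The behaviour of descent is governed by the even function
$$\Phi(a)=\mathbf E\,g(J;a,a).$$
By (2), $\Phi(0)=-\mathbf E\ln\cosh J$, $\Phi(1)=-\mathbf EJ$, and $\Phi<0$ everywhere.

**Lemma 2** *If $\mathbf Ee^{-2J}\le1$, then $\Phi'<0$ on $(0,1]$. Otherwise there is an $a^*\in(0,1)$ such that $\Phi'>0$ on $(0,a^*)$ and $\Phi'<0$ on $(a^*,1]$.*

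*Proof.* Put $a=\tanh y$, $z=\ln\sinh y$ and $\psi(z)=\operatorname{asinh}e^z$. By Lemma 1(4),
$$\begin{aligned}\Phi'(a)&=\mathbf E\,\psi(z-2J)-\psi(z)\\&=\int_0^\infty\big[\psi'(z+t)\,\nu(2J<-t)-\psi'(z-t)\,\nu(2J>t)\big]dt.\end{aligned}\tag{10}$$
The function $\psi'(z)=(1+e^{-2z})^{-1/2}$ is strictly log-concave. So for $t>0$ the ratio $\psi'(z+t)/\psi'(z)$ strictly decreases in $z$, and $\psi'(z-t)/\psi'(z)$ strictly increases. Hence $\Phi'(a)/\psi'(z)$ is strictly decreasing. Its limits at $a=0$ and $a=1$ are $\mathbf Ee^{-2J}-1$ and $-2\mathbf EJ<0$. ∎

**Theorem 3** *Fix $\delta>0$ and let $\varepsilon$ be small enough.*

*(a) If $\mathbf Ee^{-2J}<1$, then $m^+$ and $m^-$ are the only local minima that can have $\hat F\le-\delta$.*

*(b) Suppose that $\mathbf Ee^{-2J}>1$ and $\delta<\Phi(a^*)-\Phi(0)$. Let $C$ be the connected component of $\{\hat F<\Phi(a^*)-\delta\}$ that contains $m=0$. Every stationary point in $C$ has $\langle|m_i|\rangle=o(1)$. The lowest level of $\hat F$ at which a path can join $0$ to $m^+$ is $\Phi(a^*)+o(1)$.*

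*(c) If $\mathbf E\ln\cosh J<\mathbf EJ$, then $m^+$ is the unique global minimum. If $\mathbf E\ln\cosh J>\mathbf EJ$, then every global minimum has $\langle|m_i|\rangle=o(1)$.*

The proof is in appendix B. In case (a), any descent from $0$ that ends in a local minimum finds the pattern up to sign. In case (b), no descent path leaves $C$. Any stationary point it reaches has average error $\frac12-o(1)$ in the marginals $q_i$, and the barrier around it has height of order $nd$.

The set $C$ contains all $m$ with $\langle|m_i|\rangle$ below a positive constant. It therefore contains the initial beliefs of BP if $\beta$ is small. For each fixed $|a|<a^*$ it also contains $a\mathbf 1$, once $\delta$ and $\varepsilon$ are small. Random restarts are of little use, as we prove in appendix D.

**Theorem 4** *Suppose that $\mathbf Ee^{-2J}>1$ and $\varepsilon$ is small enough. Run BO as the gradient flow $\dot y_i=-\partial F/\partial y_i$, with $m_i=\tanh y_i$, from independent uniform $m_i\in(-1,1)$. With probability at least $1-2e^{-c_1n}$, all its limit points have $\langle|m_i|\rangle=o(1)$. The constant $c_1>0$ depends only on $\nu$.*

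Now suppose that $\nu$ gives negative weights positive probability, and multiply all weights by a scale $\theta$. Consider the two functions
$$\mathbf Ee^{-2\theta J}-1\qquad\text{and}\qquad\mathbf E[\ln\cosh\theta J-\theta J]=\mathbf E\ln\tfrac12(1+e^{-2\theta J}).$$
Both are convex in $\theta$, vanish at $0$ with negative slope, and tend to $+\infty$. They therefore have unique positive roots $\theta_1$ and $\theta_2$, and Jensen's inequality gives $\theta_1<\theta_2$. So there are always three regimes.

| Scale | BP | Global minimum of $F$ | Descent from $0$ to a local minimum |
|---|---|---|---|
| $\theta<\theta_1$ | accurate | accurate | pattern, up to sign |
| $\theta_1<\theta<\theta_2$ | accurate | accurate | uninformative |
| $\theta>\theta_2$ | accurate | uninformative | uninformative |

For example, let the weights be $\pm J$, with a fraction $p\in(0,\frac12)$ negative. The first threshold is $e^{2J}=(1-p)/p$, which is the condition of (Nishimori, 1981). The second is $\ln\cosh J=(1-2p)J$. For $p=\frac14$ these lie at $|W|\approx2.20$ and $|W|\approx4.88$.

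In this example the top of the barrier approaches the pattern as the weights grow. Since $\psi(z)=\max(z,0)+O(1)$, equation (10) gives $\Phi'=2pJ-(1-p)z+O(1)$ for $0\le z\le2J$. Hence
$$1-a^*=\exp\Big(-\frac{4p}{1-p}J+O(1)\Big)\qquad\text{as }J\to\infty.$$
For large fixed $J$ and small enough $\varepsilon$, descent therefore loses the pattern even if every unit starts with probability $0.999$ on its correct value.

## 5 DISCUSSION

The results bound what can be gained by refining BO. A better choice of descent direction, parameterization or convex bound cannot help on these networks, because the obstruction belongs to the level sets of $F$. To match BP, a method must go uphill, jump, or start on the far side of the barrier.

BP does not rely on jumping. Theorems 1 and 2 hold for arbitrarily small $\eta$, and then the beliefs climb over the barrier in arbitrarily small increments. An informal explanation comes from Lemma 1(3). With consistent tables, each edge opposes a small common mean through the reaction term $\sinh^2J$, and supports it through $\sinh J\cosh J$. The reaction wins on average exactly when $\mathbf Ee^{-2J}>1$. In BP the reaction is carried by separate messages, which lag behind the growing signal.

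In the scatterplots of (Welling and Teh, 2001), BO gave marginals closer to $\frac12$ and larger covariances than BP in the difficult cases. Our trapped solutions differ from those of BP in the same two ways, although our theorems do not cover their random ensemble. They also expected the Bethe approximation to become exact at very large weights. That limit is a linear programming relaxation, which is known to be loose on some frustrated networks (Wainwright and Jordan, 2008). Theorem 3(c) locates the scale at which the global minimum fails on our networks, and shows that BP stays accurate beyond it.

Our lower bounds do not apply to long steps that cross a barrier, or to global methods such as (Weller and Jebara, 2013), except through Theorem 3(c). The thresholds are exact only as $\varepsilon\to0$, and we have not treated the cases of equality. We have also considered only pairwise relations. Whether the same barriers occur for the parity constraints of turbo codes is not decided here.

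## A PROOF OF THEOREM 1(b)

Write $f=f_J$. The five *predecessors* of a directed edge $e=(i\to j)$ are the edges $e'=(k\to i)$ with $k\ne j$. In terms of cavity fields, (3) becomes
$$x_e\leftarrow(1-\eta)x_e+\eta\Big(b+\sum_{e'}\sigma_{e'}f(x_{e'})\Big),\qquad x_e(0)=b.\tag{11}$$
We call the bracket the *proposal*. Let $G(X)=b+5f(X)$, $X_0=b$ and $X_{t+1}=(1-\eta)X_t+\eta G(X_t)$. By induction, $|x_e(t)|\le X_t\le b+5J$.

For $0<X\le2J$, concavity gives $f(X)\ge X(J-1)/(2J)$, and so $G(X)\ge2X$. Hence there is a first time $T$ with $X_T\ge2J$.

**A hitting probability.** Mark one edge $\{o,o'\}$ of $\mathbb Z^3$. For $e=(i\to j)$, start a non-backtracking random walk at $i$ whose first step avoids $j$. Let $\pi_e$ be the probability that it ever crosses the marked edge.

Let $A$ be the adjacency matrix, and let $A_k$ count non-backtracking paths of length $k$. For $0\le z<1/5$ we have the standard identity
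$$\sum_kz^kA_k=(1-z^2)(1+5z^2-zA)^{-1};$$
see for instance (Fitzner and van der Hofstad, 2013). Letting $z\uparrow1/5$ gives $\sum_k5^{-k}A_k=\frac45\Gamma$, where $\Gamma$ is the Green function of simple random walk. It is known that $\Gamma(o,o)<1.52$ (Watson, 1939) and that $\Gamma(i,o)=O(1/|i-o|)$ (Lawler and Limic, 2010).

Each path of length $k$ has probability at most $5^{-k}$. At each visit to $o$ or $o'$, the walk takes the marked edge with probability at most $1/5$. Therefore
$$\pi_e\le\tfrac4{25}\big[\Gamma(i,o)+\Gamma(i,o')\big]\le\tfrac4{25}\big[2\Gamma(o,o)-1\big]<\tfrac13.$$
The middle inequality holds because the expected number of visits to $\{o,o'\}$ is largest from inside this set, and $\Gamma(o,o')=\Gamma(o,o)-1$.

Put $\rho_e=1-2\pi_e\in[\frac13,1]$. Let $\tilde\rho_e=-1$ on the marked edge and $\tilde\rho_e=\rho_e$ elsewhere. Conditioning on the first step gives $\rho_e=\frac15\sum_{e'}\tilde\rho_{e'}$.

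Now identify the periodic lattice with a box centred at $o$, with the reversed edge marked. Identify each directed edge by its tail and its direction. The last identity can fail only on the faces of the box, where all its terms are $1-O(1/L)$. So on the periodic lattice
$$\tfrac15\sum_{e'}\tilde\rho_{e'}\ge\rho_e-\omega,\qquad\omega=O(1/L).\tag{12}$$

**Growth.** For $t\le T$ let $r_t=2\omega\ln(X_t/b)$. For large $L$ we have $0\le r_t\le2\omega\ln(1+500n)\le\frac1{12}$. We claim that
$$x_e(t)\ge(\rho_e-r_t)X_t\qquad\text{for all }e\text{ and }t\le T.$$
This is true at $t=0$. Assume it at some $t<T$. Then $\sigma_{e'}f(x_{e'})\ge(\tilde\rho_{e'}-r_t)f(X_t)$ for every $e'$. On unmarked edges this follows from concavity, and on the marked edge from $|x_{e'}|\le X_t$.

By (12) the proposal is at least $(\rho_e-r_t-\omega)G(X_t)$. Hence
$$x_e(t+1)\ge(\rho_e-r_t)X_{t+1}-\omega\eta G(X_t).$$
Since $G(X_t)\ge2X_t$,
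$$\eta G(X_t)\le2(X_{t+1}-X_t)\le2X_{t+1}\ln(X_{t+1}/X_t).$$
This proves the claim. In particular, $x_e(T)\ge J/2$ for all $e$.

**Convergence.** Suppose $\ell=\min_ex_e\ge J/2$. At most one predecessor of any edge is marked, so every proposal is at least $4(\min(\ell,J)-1)-J$. This is at least $\min(\ell,2J)+1$. Thus $\ell$ reaches $2J$ and never falls below it again.

On the convex set $\{\ell\ge2J\}$, (4) shows that (11) contracts the maximum norm by a factor $1-\eta+5\eta e^{-2J}<1$. So the cavity fields converge, and hence so do the messages. In the limit $y_i\ge2J-J=J$.

Finally, (2) and $1-m_i\le2e^{-2J}$ give $F(m)\le-(3n-2)J+n\ln2+1$ at the limit. Also $F(0)=-3n\ln\cosh J\ge-3nJ+3n\ln2-1$. The difference is at most $2J-2n\ln2+2\le-n/3$. ∎

## B THE STATIONARY POINTS AND PROOF OF THEOREM 3

We use two consequences of (9). First, for every fixed continuous function $k(J;a,a')$, uniformly in $m\in[-1,1]^n$,
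$$\frac1n\sum_i\Big|\frac1d\sum_{j\in N(i)}k(J_{ij};m_i,m_j)-\frac1n\sum_j\mathbf E\,k(J;m_i,m_j)\Big|=o(1).\tag{13}$$
For monomials this follows from the norm bound in (9) and the Cauchy–Schwarz inequality. The general case follows by uniform approximation with polynomials.

Second, if $\alpha>0$ and $|S|\le\alpha n/2$, then
$$\#\{i:\ i\text{ has at least }\alpha d\text{ neighbours in }S\}\le(2\varepsilon/\alpha)^2|S|.\tag{14}$$
Indeed, with $A$ the adjacency matrix, each such $i$ contributes at least $(\alpha d/2)^2$ to $\|A\mathbf 1_S-\frac{d|S|}n\mathbf 1\|^2\le\varepsilon^2d^2|S|$.

Write $\bar g=\mathbf Eg$ and $U=\mathbf Eu$. By (13),
$$\hat F(m)=\frac1{n^2}\sum_{i,j}\bar g(m_i,m_j)+o(1).\tag{15}$$

**Lemma 3** *Every stationary point is of one of the following types.*

- *Type $a$, where $a\in\{0,\pm1\}$, or $a=\pm a^*$ if $a^*$ exists: $\langle|m_i-a|\rangle=o(1)$ and $\hat F=\Phi(a)+o(1)$.*
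- *Balanced: $\langle1-|m_i|\rangle=o(1)$, $\langle m_i\rangle=o(1)$ and $\hat F=o(1)$.*

*For small $\varepsilon$ there is exactly one point $m^\pm$ of each type $\pm1$. It satisfies $\pm m_i^\pm\ge\tanh(d\,\mathbf EJ/3)$ for all $i$, and its Hessian is positive definite.*

*Proof.* Take any sequence of networks and stationary points with $\varepsilon\to0$. By compactness we may assume that the empirical distribution of the $m_i$ converges to a law $\chi$. It suffices to identify the possible limits, since (15) then gives the values of $\hat F$.

Let $V(a)=\int U(a,a')\,d\chi(a')$. By (6) and (13), all but $o(n)$ units satisfy $\frac1d\operatorname{atanh}m_i=V(m_i)+o(1)$. So for $a$ in the support of $\chi$,
$$V(a)=0\ \text{ if }|a|<1,\qquad aV(a)\ge0\ \text{ if }|a|=1.$$

Suppose $\chi$ has mass in $(-1,1)$. By Lemma 1, $V$ is then strictly decreasing. It has an interior zero $a$, so $V(1)<0<V(-1)$, and $\chi$ is the point mass at $a$. Thus $\Phi'(a)=-2U(a,a)=0$, and Lemma 2 gives $a\in\{0,\pm a^*\}$.

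Otherwise $\chi$ lives on $\{\pm1\}$, and $V$ is constant, equal to $\mathbf EJ$ times the mean of $\chi$. If this mean is zero, we have the balanced type. If not, only the endpoint with the same sign can lie in the support.

We now treat type $+1$; type $-1$ is handled in the same way. Choose $\tau\in(0,1)$ such that $|u(J;a,a')-J|\le\mathbf EJ/4$ whenever $a'\ge1-\tau$ and $|J|\le M$. Let $S=\{i:m_i<1-\tau\}$ and $\alpha=\mathbf EJ/(8M)$. If unit $i$ has fewer than $\alpha d$ neighbours in $S$, the row sums in (9) show that the right side of (6) is at least
$$d\big(\mathbf EJ-\tfrac14\mathbf EJ-2M\alpha-o(1)\big)\ge d\,\mathbf EJ/3.\tag{16}$$
At a stationary point such a unit is not in $S$. For type $+1$ we have $|S|=o(n)$, so (14) gives $|S|\le(2\varepsilon/\alpha)^2|S|$. Hence $S$ is empty, and (16) holds for every unit.

Consider the box where all $m_i\ge\tanh(d\,\mathbf EJ/3)$. The diagonal terms $1/(1-m_i^2)$ of the Hessian are exponentially large in $d$ there, while the edge terms have norm $O(d)$. So the Hessian is positive definite throughout the box, and the stationary point is unique.

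For existence, consider the map that replaces each $m_i$ by the hyperbolic tangent of the right side of (6). By (16) it sends $[1-\tau,1]^n$ into itself, so Brouwer's theorem applies. ∎

**Proof of Theorem 3(a).** Balanced points have $\hat F>-\delta$, so we need only exclude local minima of type 0. At such a point take the direction $v_i=1-m_i^2$. The single-unit terms contribute at most $n$ to the second derivative of $F$ along $v$. The edge terms are a continuous function of $(J_{ij},m_i,m_j)$. By (13) they contribute $\frac{nd}2(\Phi''(0)+o(1))$. By Lemma 1(3),
$$\Phi''(0)=2\,\mathbf E[\sinh^2J-\sinh J\cosh J]=\mathbf Ee^{-2J}-1<0.$$
So the second derivative is negative. ∎

**Proof of Theorem 3(b).** We first construct a trap around $0$. Put $w(a)=\bar g(a,0)-\Phi(0)$. Since $\bar g$ is smooth and symmetric,
$$\bar g(a,a')=\Phi(0)+w(a)+w(a')-aa'\big[\mathbf E\sinh J\cosh J+O(|a|+|a'|)\big].$$
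By Lemma 1, $w$ is even, $w''(0)=\mathbf E\sinh^2J$, and $w''\ge w_0$ on $[-1,1]$ for some $w_0>0$.

Write $R=\langle m_i\rangle$ and $Q=\langle m_i^2\rangle$. Strong convexity gives $\langle w(m_i)\rangle\ge w(R)+\frac{w_0}2(Q-R^2)$. So (15) yields
$$\hat F(m)\ge\Phi(0)+\tfrac12(\mathbf Ee^{-2J}-1)R^2+w_0(Q-R^2)-O(Q^{3/2})-o(1).$$
Hence there are constants $c_0>0$ and $0<Q_0<(a^*)^2$, depending only on $\nu$, such that $\hat F\ge\Phi(0)+c_0Q-o(1)$ for $Q\le Q_0$. Define the relatively open set
$$\mathcal N=\{m:\ Q<Q_0,\ \hat F(m)<\Phi(0)+c_0Q_0/2\}.\tag{17}$$
No descent path leaves $\mathcal N$. It contains $0$ and all stationary points of type 0, and its closure contains no other stationary points.

Now run the flow $\dot m=-\nabla F$ from a point of $C\cap(-1,1)^n$. Its limit points are stationary and have $\hat F<\Phi(a^*)-\delta$. This excludes the types $\pm a^*$. It also excludes the balanced type, since $\Phi(a^*)<0$. So the flow converges to $m^+$, converges to $m^-$, or enters $\mathcal N$.

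These three outcomes are mutually exclusive, and each occurs on an open set of starting points. The set $C\cap(-1,1)^n$ is connected and contains $0\in\mathcal N$. So the third outcome occurs on all of it, and every stationary point in $C$ is of type 0.

In particular $m^+\notin C$. This holds for every fixed small $\delta$, which gives the lower bound on the level of a path from $0$ to $m^+$. By (15), the segment $t\,m^+$ has $\hat F=\Phi(t)+o(1)$, which gives the upper bound. ∎

**Proof of Theorem 3(c).** A global minimum is stationary. By Lemmas 2 and 3 it has type $\pm1$ if $\Phi(1)<\Phi(0)$, and type 0 if $\Phi(0)<\Phi(1)$. It cannot be $m^-$, because
$$F(m^-)-F(-m^-)=2\sum_ib_i|m_i^-|\ge n(4\gamma\beta-o(1))>0.\qquad∎$$

## C PROOF OF THEOREM 2

Lemma 3 provides $m^\pm$.

**The true means.** Let $S$ be the set of units equal to $-1$. Relative to the state with $S$ empty, its probability is
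$$\exp\Big(-2\sum_{i\in S,\,j\notin S}J_{ij}-2\sum_{i\in S}b_i\Big).$$
By both parts of (9), the first sum is at least $d|S|\,[(1-|S|/n)\mathbf EJ-o(1)]$. So for $|S|\le n/2$ the relative probability is at most $\lambda^{|S|}$, where $\lambda=e^{-d\,\mathbf EJ/2}$. For $|S|>n/2$, the same bound applied to the complement gives $e^{-4\gamma\beta n}\lambda^{n-|S|}$.

For fixed $\delta>0$ it follows that
$$p(|S|\ge\delta n)\le2^n\lambda^{\delta n}+e^{-4\gamma\beta n}(1+\lambda)^n=o(1).$$
Hence $\langle1-m_i^{\rm true}\rangle=o(1)$.

**Growth of the fields.** Let $h(y)=\mathbf Ef_J(y)$. For any smooth odd function $\varphi$,
$$\mathbf E\varphi(J)=\int_0^\infty\varphi'(t)\,[\nu(J>t)-\nu(J<-t)]\,dt.$$
By (8) this is positive when $\varphi'>0$. Apply this to $\varphi(J)=f_J'(y)=\frac12[\tanh(y+J)-\tanh(y-J)]$. We find that the odd function $h$ is strictly increasing, with limit $\mathbf EJ$.

Put $\kappa=\gamma h(\beta)>0$ and $\delta=\kappa/(20M)$. Then $\langle h(b_i)\rangle\ge2\kappa$ and $2\kappa\le\mathbf EJ\le M$. Let $z_i(t)=\sum_{j\in N(i)}f_{J_{ij}}(x_{j\to i}(t))$. By (3),
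$$y_i(t)=b_i+\sum_{s<t}\eta(1-\eta)^{t-1-s}z_i(s).\tag{18}$$
The coefficients sum to $w_t=1-(1-\eta)^t$, and all messages satisfy $|\mu(t)|\le w_tM$.

Call $i$ *good* at time $t$ if $y_i(t)\ge b_i+w_t\kappa d$, and *bad* otherwise. We claim that at most $\delta n$ units are bad at any time. All units are good at time 0. Assume the claim at all times $s<t$, and fix such an $s$. The following estimates are uniform in $s$ and $\eta$.

If $j$ is good, then $y_j$ and $x_{j\to i}$ differ by at most $w_sM$, and both are at least $w_s(\kappa d-M)-\beta$. By (4),
$$|f_{J_{ij}}(x_{j\to i})-f_{J_{ij}}(y_j)|\le w_sM\,e^{2(M+\beta)}e^{-2w_s(\kappa d-M)}=O(1/d).$$
If $j$ is bad, this difference is at most $2M$. By (14), all but $o(n)$ units have fewer than $2\delta d$ bad neighbours.

Next apply (13) to the kernel $\operatorname{atanh}(a'\tanh J)$. All but $o(n)$ units satisfy
$$\frac1d\sum_{j\in N(i)}f_{J_{ij}}(y_j)=\langle h(y_j)\rangle+o(1)\ge2\kappa-2M\delta-o(1).$$
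Together these estimates give
$$z_i(s)\ge d\,(2\kappa-6M\delta-o(1))\ge\tfrac32\kappa d$$
outside an exceptional set of $o(n)$ units. On that set we still have $z_i(s)\ge-Md$.

By (18), a unit can be bad at time $t$ only if its exceptional times carry at least a fraction $\kappa/(3\kappa+2M)$ of the total weight $w_t$. By Markov's inequality there are $o(n)$ such units. This proves the claim for small $\varepsilon$.

**Removing the exceptions.** We finish with an expansion argument of the kind used for codes (Burshtein and Miller, 2001). Put $\Lambda=\kappa d/4$ and
$$S_t=\{i:y_i(t)<\Lambda\},\qquad D_t=\sum_i(2\Lambda-y_i(t))_+\ge\Lambda|S_t|.$$
Once $w_t\ge\frac12$, the set $S_t$ contains only bad units, so $|S_t|\le\delta n$.

For $j\notin S_t$ we have $f_{J_{ij}}(x_{j\to i})=J_{ij}+o(1)$. A unit with fewer than $2\delta d$ neighbours in $S_t$ therefore has
$$b_i+z_i\ge d\,(\mathbf EJ-4M\delta-o(1))\ge2\Lambda.$$
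By (14) there are at most $(\varepsilon/\delta)^2|S_t|$ other units, and each has $2\Lambda-b_i-z_i\le2Md$. Since $y_i(t+1)=(1-\eta)y_i(t)+\eta(b_i+z_i(t))$, convexity gives
$$D_{t+1}\le(1-\eta)D_t+\eta\,\frac{2Md}{\Lambda}\Big(\frac\varepsilon\delta\Big)^2D_t\le(1-\eta/2)D_t.$$

So $S_t$ is empty from some time on, and all cavity fields then stay above $\Lambda-M$. On this convex set of messages, (4) shows that (3) contracts the maximum norm by a factor $1-\eta+\eta d\,e^{4M-2\Lambda}<1$. Hence BP converges. Its limit is a stationary point of $F$ (Yedidia et al., 2000) with all $y_i\ge\Lambda$. By Lemma 3 it is $m^+$. ∎

## D PROOF OF THEOREM 4

After rescaling time by $d$, the flow is $\dot m_i=-\frac1d(1-m_i^2)^2\,\partial F/\partial m_i$. The function $(1-m^2)^2\operatorname{atanh}m$ is bounded, so (13) gives
$$\dot m_i=(1-m_i^2)^2\,\frac1n\sum_jU(m_i,m_j)+e_i,\qquad\langle|e_i|\rangle=o(1).\tag{19}$$
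Let $a(t)$ solve (19) with $e=0$. Start it from the points $-1+(2k-1)/n$, $k=1,\dots,n$, arranged in the same order as the $m_i(0)$.

Since $U(-a,-a')=-U(a,a')$, the set of points $a_i(t)$ remains symmetric about $0$. So $V_t(a)=\frac1n\sum_jU(a,a_j(t))$ is odd. It is also decreasing, by Lemma 1, and hence no $|a_i|$ increases. At least a third of the points therefore stay in $[-\frac12,\frac12]$. Lemma 1(2) then gives $V_t'\le-v$ for a constant $v>0$, and
$$\frac{d|a_i|}{dt}\le-v\,(1-a_i(0)^2)^2\,|a_i|.$$
Thus for any $\delta>0$ there is a time $T$, depending only on $\nu$ and $\delta$, with $\langle|a_i(T)|\rangle\le\delta$ for all large $n$.

The main term of (19) is Lipschitz in the norm $\langle|\cdot|\rangle$, with a constant $K$ depending only on $\nu$. By Gronwall's inequality,
$$\langle|m_i(T)|\rangle\le\delta+e^{KT}\big(\langle|m_i(0)-a_i(0)|\rangle+o(1)\big).$$
The empirical distribution function of $n$ independent samples deviates from the true one by more than $\tau$ with probability at most $2e^{-2n\tau^2}$ (Massart, 1990). Outside this event, $|m_i(0)-a_i(0)|\le2\tau+1/n$ for all $i$. Taking $\tau=\delta e^{-KT}/2$ gives $\langle|m_i(T)|\rangle\le3\delta$ for small $\varepsilon$.

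Since $|u|\le M$, equation (15) now gives $\hat F(m(T))\le\Phi(0)+6M\delta+o(1)$. Also $Q\le3\delta$. For a small enough $\delta$, depending only on $\nu$, the point $m(T)$ therefore lies in the trap (17). The flow never leaves the trap. Its limit points are stationary, so they are of type 0. ∎
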